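# Choquet representation of bi-criteria preferences on finite antichains: what does counting give?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyssou, Couceiro, Labreuche, Marichal and Mayag showed that, with two criteria, consistent preferential information on a finite antichain extends to a preference relation representable by a Choquet integral. We prove this by a single count. Each alternative is weighted by its rank, the utility functions are the cumulative weights along the two criteria, and their arithmetic mean is the required model. We also shorten the same authors' proof of non-representability with three criteria, using five of their eleven comparisons and assuming, as they do, a monotone utility function on the first criterion.

## 1 Introduction

Inferring utility functions from examples of preferences has been a standard task in multi-criteria decision aid since the UTA method [4] and its successors [3, 7]. These methods use an additive model, whose expressivity has been compared experimentally with that of the Choquet integral [6]. Bouyssou et al. [1] asked what the Choquet integral can express when the utility functions and the capacity are both free. That model was later axiomatized on product sets under richness assumptions such as solvability (see [8] for two criteria). We are concerned with two results of [1] on finite data.

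The first one, which is our main subject, is the representation theorem of that paper [1, Proposition 1]. It says that, with two criteria, every consistent set of comparisons among finitely many mutually non-dominated alternatives is compatible with a Choquet integral. The proof in [1], the only earlier one known to us, sorts the alternatives, builds indifference classes recursively, and defines perturbed utilities on each side of a pivot. Monotone extensions of functions on antichains are also studied in [2], but they are not required there to be Choquet integrals. The proof in Section 4.2 rests on one observation: of two distinct alternatives in such an antichain, each lies below the other on exactly one criterion. It borrows two standard devices, namely representing a finite weak order by ranks, and writing a monotone utility as a sum of nonnegative increments, as in UTASTAR [7].

The second result is a non-representable example with three criteria and eleven comparisons [1, Lemma 1]. In Section 4.1 we keep its subdivision of the real line and replace the inequalities on weights by a count of zeros. Five comparisons then suffice. The two proofs are independent, and neither relies on a result from the literature.

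## 2 Preliminaries

### 2.1 The Choquet integral

Let $N=\{1,\dots,n\}$ be the set of criteria. A *capacity* is a map $\mu:2^N\to[0,1]$, nondecreasing for inclusion, with $\mu(\emptyset)=0$ and $\mu(N)=1$. For $z\in\mathbb R^n$ with $z_{\tau(1)}\le\dots\le z_{\tau(n)}$, where $\tau$ is a permutation of $N$, the *Choquet integral* is

$$C_\mu(z):=\sum_{i=1}^n\big(z_{\tau(i)}-z_{\tau(i-1)}\big)\,\mu(\{\tau(i),\dots,\tau(n)\}),\qquad z_{\tau(0)}:=0 .$$

This function is continuous, and it is linear on the set of vectors sorted by a given $\tau$. For $\mu(S)=|S|/n$ it is the arithmetic mean.

### 2.2 Preferential information

Let $X=X_1\times\dots\times X_n$, where the $X_i$ are nonempty chains (linearly ordered sets). We order $X$ componentwise. An *antichain* is a subset in which no two distinct elements are comparable.

Given a binary relation $\succsim$ on $X$, we write $\succ$ for its asymmetric part and $D(\succsim)$ for the set of alternatives occurring in its pairs. A relation $\succsim^*$ *extends* $\succsim$ if $x\succsim y$ implies $x\succsim^* y$, and $x\succ y$ implies $x\succ^* y$.

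A *preference relation* is a complete and transitive relation on $X$ satisfying the Pareto condition: $x\ge y$ implies $x\succsim y$. (The strict form of this condition is treated in Section 4.3.) A relation is *consistent* if some preference relation extends it. This is the standing assumption of [1, Section 4.3].

A preference relation is *representable by a Choquet integral* if there are a capacity $\mu$ and utility functions $u_i:X_i\to\mathbb R$ such that, for all $x,y\in X$,

$$x\succsim y\iff V(x)\ge V(y),\qquad\text{where } V(x):=C_\mu\big(u_1(x_1),\dots,u_n(x_n)\big). \tag{1}$$

## 3 Fixed versus free utility functions: an example

Three students have marks $a=(11,9)$, $b=(12,8)$ and $c=(13,7)$ in two subjects, and are ranked $b\succ a\succ c$. If the marks themselves serve as utilities, no capacity gives this ranking. Indeed, the three vectors are sorted by the same permutation, so $C_\mu(b)$ is the average of $C_\mu(a)$ and $C_\mu(c)$.

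Now give each student a weight $w$ equal to his or her rank from the bottom. Let the utility of a mark be the total weight of the students who obtained at most that mark in the subject.

| Student | Marks | $w$ | $u_1$ | $u_2$ | $u_1+u_2$ |
|---|---|---|---|---|---|
| $a$ | $(11,9)$ | $2$ | $2$ | $2+3+1$ | $6+2$ |
| $b$ | $(12,8)$ | $3$ | $2+3$ | $3+1$ | $6+3$ |
| $c$ | $(13,7)$ | $1$ | $2+3+1$ | $1$ | $6+1$ |

In each row, the student's own weight is counted twice and every other weight once. The last column therefore reproduces the ranking. Section 4.2 makes the same computation in general.

## 4 Representability by a Choquet integral

### 4.1 A counter-example with 3 criteria and 5 comparisons

Let $n=3$. Take $x_1^1<\dots<x_1^5$ in $X_1$ and $(y_2,y_3),(z_2,z_3)\in X_2\times X_3$. The first five comparisons of [1, Section 4.2] are

$$\begin{aligned}(x_1^k,y_2,y_3)&\succ(x_1^k,z_2,z_3)&&\text{for }k=1,3,5,\\ (x_1^k,y_2,y_3)&\prec(x_1^k,z_2,z_3)&&\text{for }k=2,4.\end{aligned}\tag{2}$$

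**Lemma 1** *No function $V$ of the form given in (1), with $u_1$ nondecreasing, satisfies the five strict inequalities prescribed by (2).*

**Proof:** Suppose that one does. Let $v_1\le\dots\le v_4$ be the numbers $u_2(y_2),u_3(y_3),u_2(z_2),u_3(z_3)$ in order, and put

$$f(t):=C_\mu\big(t,u_2(y_2),u_3(y_3)\big)-C_\mu\big(t,u_2(z_2),u_3(z_3)\big).$$

The continuous function $f$ is affine on each of the three intervals $[v_j,v_{j+1}]$. It is constant on $(-\infty,v_1]$ and on $[v_4,+\infty)$, since there $t$ has the same coefficient in both integrals, namely $1-\mu(\{2,3\})$ and $\mu(\{1\})$ respectively.

At the points $t_k:=u_1(x_1^k)$, the values of $f$ are nonzero and alternate in sign. So $f$ has four zeros $s_k\in(t_k,t_{k+1})$. None lies on the two half-lines, for otherwise $f(t_1)=0$ or $f(t_5)=0$. Hence two of them, $s_k<s_l$, lie in the same interval $[v_j,v_{j+1}]$. Then $f$ vanishes on $[s_k,s_l]$, which contains $t_{k+1}$, a contradiction. ■

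Four alternating comparisons would not be enough. Take $X_i=\{0,1,2,3\}$ with identity utilities, $\mu(\{3\})=0.45$, and $\mu(S)=0.6$ for every other nonempty proper subset $S$. This gives:

| $t$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $C_\mu(t,0,3)$ | $1.35$ | $1.5$ | $1.65$ | $1.8$ |
| $C_\mu(t,2,1)$ | $1.2$ | $1.6$ | $1.6$ | $2.2$ |

### 4.2 Finite antichains with 2 criteria

We come to the main result, which is Proposition 1 of [1].

**Proposition 1** *Let $X_1,X_2$ be arbitrary chains, and let $\succsim$ be a consistent relation on $X_1\times X_2$ such that $D:=D(\succsim)$ is a finite antichain. Then $\succsim$ extends to a preference relation on $X_1\times X_2$ representable by a Choquet integral.*

**Proof:** Let $\succsim^*$ be a preference relation extending $\succsim$. For $a\in D$, put $w(a):=|\{b\in D: a\succsim^* b\}|$. By completeness and transitivity, $a\succsim^* b\iff w(a)\ge w(b)$ for $a,b\in D$. Define

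$$u_i(t):=\sum_{a\in D\,:\ a_i\le t}w(a)\qquad(t\in X_i,\ i=1,2). \tag{3}$$

Let $x\in D$. Every $a\in D\setminus\{x\}$ satisfies exactly one of $a_1\le x_1$ and $a_2\le x_2$: both would give $a\le x$, and neither would give $a\ge x$. The element $a=x$ satisfies both. Therefore

$$u_1(x_1)+u_2(x_2)=w(x)+\sum_{a\in D}w(a)\qquad(x\in D). \tag{4}$$

Take $\mu(S)=|S|/2$, so that $V(x)=\frac12\big(u_1(x_1)+u_2(x_2)\big)$. The $u_i$ are nondecreasing because $w\ge0$, so $V$ induces a preference relation on $X_1\times X_2$. By (4), this relation coincides with $\succsim^*$ on $D$, and hence extends $\succsim$. ■

The difference with [1] goes beyond the choice of the capacity. The construction of [1] makes one utility rise and the other fall linearly along the sorted antichain, and encodes the preferences in a small perturbation. With the arithmetic mean, that idea reduces to giving the $k$-th alternative $x^k$ the utilities $w(x^k)+Mk$ and $w(x^k)-Mk$. Even in this form, one has to sort $D$, choose $M$ large enough, check that monotonicity survives the perturbation, and extend the utilities to the levels absent from $D$. Formula (3) needs none of these steps, since it is defined and monotone on all of $X_i$ from the outset.

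### 4.3 Strict monotonicity and other capacities

The proof of Proposition 1 is complete. We add two consequences of the construction, which show that nothing is lost by using step functions and the arithmetic mean.

The *strict Pareto condition* requires $x\succ y$ whenever $x\ge y$ and $x\ne y$. It cannot be part of the conclusion of Proposition 1 for arbitrary chains, because it forces $t\mapsto V(t,x_2)$ and $t\mapsto V(x_1,t)$ to embed $X_1$ and $X_2$ in $\mathbb R$. This is the only obstacle.

**Corollary 1** *Under the hypotheses of Proposition 1, suppose that each $X_i$ admits a strictly increasing real-valued function. Then the representable extension can be chosen to satisfy the strict Pareto condition.*

**Proof:** Since $\mathbb R$ is order-isomorphic to $(0,\frac12)$, there are strictly increasing maps $h_i:X_i\to(0,\frac12)$. As $w\ge1$, the weights $w'(a):=w(a)-h_1(a_1)-h_2(a_2)$ are positive. Define $u_i'$ from $w'$ by (3), and take the strictly increasing utilities $u_i:=u_i'+h_i$. The count leading to (4) holds for any weights, so

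$$u_1(x_1)+u_2(x_2)=w(x)+\sum_{a\in D}w'(a)\qquad(x\in D).$$

The arithmetic mean of these utilities gives the required extension. ■

The capacity used in [1] has $\mu(\{1\})=\mu(\{2\})=\frac13$. It can be recovered by rescaling the utilities, a familiar source of non-uniqueness of capacities (see [9, Section 3.3]).

**Corollary 2** *Let $\mu$ be any capacity on $\{1,2\}$ that takes a value in $(0,1)$. The extensions constructed in Proposition 1 and Corollary 1 are representable with the capacity $\mu$ and nondecreasing utility functions.*

**Proof:** By symmetry, assume that $\alpha:=\mu(\{1\})\in(0,1)$. Put $\tilde u_1:=u_1/\alpha+c$ and $\tilde u_2:=u_2/(1-\alpha)$. The $u_i$ are bounded, so we may choose $c$ with $\tilde u_1(x_1)\ge\tilde u_2(x_2)$ for all $x\in X$. Then

$$C_\mu\big(\tilde u_1(x_1),\tilde u_2(x_2)\big)=\alpha\tilde u_1(x_1)+(1-\alpha)\tilde u_2(x_2)=u_1(x_1)+u_2(x_2)+\alpha c,$$

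which induces the same relation on $X$. ■

## 5 Conclusion

With two criteria, the representability of consistent preferences on a finite antichain follows from identity (4): on the antichain, the two cumulative weights of an alternative add up to its own weight plus a constant. The utility functions alone carry the preferences. When they are free, data of this kind can therefore never establish an interaction between the two criteria. With three criteria, five alternating comparisons along one criterion with a monotone utility already exceed what the model can express, whereas four need not.
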